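# Tie Training in Preference Optimization: A Short Proof and the Role of Its Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tie training adds randomly labeled pairs of equal utility to preference data in order to weaken reliance on spurious features. Moya, Semendinger, Lin, and Thornley proved that, for log-linear Direct Preference Optimization (DPO), it shrinks the spurious parameters and controls deployment error. We give a short proof of their theorem. One substitution and the expansion of one square yield all of its population claims, with a better constant and an exact criterion for strictness. We then examine two hypotheses stated in their appendices. Stability of the driving term is automatic for scalar and isotropic spurious features, but cannot be omitted in general. The concentration hypothesis can fail at small values of the DPO parameter, and we prove a corrected version.

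## 1. Introduction

Language models aligned by DPO (Rafailov et al., 2023) can learn to reward attributes, such as length, that merely accompany quality in the training data. Moya et al. (2026a) analyze this effect for log-linear policies. They show that spurious parameters are generically nonzero (their Theorem 4.1) and bound the deployment error (their Theorem 5.3). Their main result, Theorem 6.2, shows that adding ties reduces spurious reliance.

The original proof solves two block systems by Schur complements and compares the solutions. One norm comparison uses the order-reversing property of matrix inversion, and a second uses congruence by a matrix square root. Strictness and the scalar case have separate arguments.

These steps can all be avoided by substituting the equilibrium equations into the theorem's hypothesis without solving them. This paper makes three contributions.

*(i)* We prove the tie-training theorem in this way, gaining a factor $\sqrt\alpha$ in the shrinkage bound (Theorem 6.2). We also prove the two supporting theorems, and all three keep their original numbers.

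*(ii)* We remove the stability hypothesis from the scalar and isotropic results (Proposition 6.3). The general theorem is false without it (Appendix B.1).

*(iii)* We show that the finite-sample claim is false if the concentration hypothesis is dropped, as it is in the original main-text statement (Appendix B.2). With a corrected radius, that hypothesis is unnecessary in the local regime (Appendix A).

The proof of Theorem 6.2 uses no cited result and neither appendix.

## 2. Related Work

**Tie training.** The only earlier proof of the theorem that we know is that of Moya et al. (2026a). The closest later work is Moya et al. (2026b), who compute the first-order influence of a tie. They observe that a tie can increase spurious reliance, and that Gaussian ties with covariance proportional to the spurious second moment reduce it in expectation. Those results concern infinitesimal tie weight. Appendix B.1 and Proposition 6.3 give counterparts at finite weight for the linearized model.

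**Augmentation as regularization.** The view of augmentation as a quadratic penalty is classical (Bishop, 1995), and Joshi and He (2022) study counterfactual augmentation in a linear model with spurious features. Moya et al. (2026a) already interpret ties as such a penalty. Our simplification concerns how the penalized and unpenalized solutions are compared.

**Estimation from comparisons.** Zhu et al. (2023) bound the error of a Bradley–Terry estimator in an empirical covariance norm. Puchkin and Zhivotovskiy (2023) obtain the excess-risk rate $(d+\log(1/\delta))/n$ for bounded logistic regression. The rate in Appendix A is therefore not new. To get the explicit constants needed here, we use PAC-Bayesian Gaussian smoothing, following Audibert and Catoni (2011), Oliveira (2013), and Catoni (2016).

## 3. Preliminaries

**Preference data.** Let $X=(X_c,X_s)\in\mathbb R^{d_c+d_s}=\mathbb R^d$ be the feature difference between the preferred and rejected responses, split into causal and spurious blocks. Under the training distribution $P$, put $\mu=\mathbb E_PX$ and $\Sigma=\mathbb E_PXX^\top$, and assume $\Sigma\succ0$. The deployment distribution $Q$ has moments $\mu^{(Q)}$ and $\Sigma^{(Q)}$. We write $\|x\|_M^2=x^\top Mx$ for $M\succeq0$.

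**Objective.** Let $\theta$ denote the deviation from the reference parameter and $\sigma$ the logistic function. For $\beta>0$, log-linear DPO on a distribution $D$ maximizes
$$
J_D(\theta)=\mathbb E_D\log\sigma(\beta\theta^\top X).
$$

**Ties.** A tie has $X_c=0$ and a uniformly random orientation. The tie distribution therefore has mean zero and second moment $\operatorname{diag}(0,T)$ with $T\succeq0$. For $\alpha\in(0,1)$, the mixture $P_{\rm mix}=\alpha P+(1-\alpha)P_{\rm tie}$ has mean $\alpha\mu$ and second moment
$$
\Sigma^{\rm mix}=\alpha\big(\Sigma+\operatorname{diag}(0,R)\big),\qquad R:=\tfrac{1-\alpha}{\alpha}T.
$$

**Linearized equilibria.** As in Moya et al. (2026a), the population claims concern the local model in which $\log\sigma(z)$ is replaced by $-\log2+z/2-z^2/8$. The maximizers under $P$ and $P_{\rm mix}$ are characterized by
$$
\mu=\frac\beta2\,\Sigma\theta^\star=\frac{\beta}{2\alpha}\,\Sigma^{\rm mix}\theta^\star_{\rm mix}.\tag{1}
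$$
We abbreviate
$$
A:=\Sigma_{ss},\qquad u:=\theta^\star_s,\qquad v:=\theta^\star_{s,\rm mix},
$$
so that $\Sigma^{\rm mix}_{ss}=\alpha(A+R)$.

## 4. Spurious Learning at Equilibrium

We first determine when there is a spurious parameter to shrink.

**Theorem 4.1 (Generic spurious learning).** *We have $u=0$ if and only if $\mu_s=\Sigma_{sc}\Sigma_{cc}^{-1}\mu_c$. Hence, for each $\Sigma\succ0$, we have $u\ne0$ for Lebesgue-almost every $\mu$. If $\Sigma_{sc}\neq0$, this also holds for almost every $\mu_c$ on the slice $\mu_s=0$.*

*Proof.* By (1), $u=0$ exactly when $\mu=(\Sigma_{cc}x,\Sigma_{sc}x)$ for some $x$, which is the stated equation. It defines a proper subspace of $\mathbb R^d$. On the slice $\mu_s=0$ it defines $\ker(\Sigma_{sc}\Sigma_{cc}^{-1})$, which is proper when $\Sigma_{sc}\ne0$. ∎

## 5. Deployment Error

### 5.1 Setup and Assumptions

Let $\Theta_B=\{\theta:\|\theta\|_2\le B\}$ and
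$$
\mathrm{SubOpt}_Q(\theta)=\max_{\Theta_B}J_Q-J_Q(\theta).
$$
Given $n$ independent samples from $D$ and $\lambda>0$, let $\hat\theta$ maximize $\frac1n\sum_i\log\sigma(\beta\theta^\top X_i)-\frac\lambda2\|\theta\|_2^2$ over $\Theta_B$.

Let $\theta_0$ be the population optimizer under $D$. The original paper identifies the exact and linearized optimizers in the local regime, and the argument below is valid for either. For $\delta\in(0,1)$, define
$$
H=-\nabla^2J_D(\theta_0)+\lambda I,\qquad G=\|\nabla J_Q(\theta_0)\|_{H^{-1}},
$$
$$
\Gamma_n=2\beta\sqrt{\frac{2(d+\log(1/\delta))}{n}}+B\sqrt\lambda .
$$
The following hypotheses are those of Moya et al. (2026a, Appendix C).

**Assumption 5.1 (Geometry transfer).** $\frac{\beta^2}{4}\Sigma^{(Q)}\preceq\kappa H$ for some $\kappa\ge1$.

**Assumption 5.2 (Concentration).** $\|\hat\theta-\theta_0\|_H\le\Gamma_n$ with probability at least $1-\delta$.

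Their main text states the first without the factor $\beta^2/4$ and does not list the second. We use the appendix versions, under which their theorem is proved.

### 5.2 Deployment Bound

This is the same Taylor step as in the original proof.

**Theorem 5.3 (Deployment bound).** *Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$,*
$$
\mathrm{SubOpt}_Q(\hat\theta)\le\underbrace{\mathrm{SubOpt}_Q(\theta_0)}_{\text{shift}}+\underbrace{G\Gamma_n+\tfrac\kappa2\Gamma_n^2}_{\text{estimation}}.\tag{2}
$$

*Proof.* Since $-(\log\sigma)''\le1/4$, we have $-\nabla^2J_Q\preceq\frac{\beta^2}4\Sigma^{(Q)}\preceq\kappa H$ everywhere. With $h=\hat\theta-\theta_0$, Taylor's theorem and Cauchy–Schwarz give $J_Q(\theta_0)-J_Q(\hat\theta)\le G\|h\|_H+\frac\kappa2\|h\|_H^2$. Now apply Assumption 5.2. ∎

## 6. Tie Training Shrinks Spurious Parameters

### 6.1 The Stability Condition

For a block matrix $M\succ0$ and a vector $m$, Moya et al. (2026a, Appendix D) define the *driving term*
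$$
b(M,m)=m_s-M_{sc}S^{-1}\big(m_c-M_{cs}M_{ss}^{-1}m_s\big),\qquad S=M_{cc}-M_{cs}M_{ss}^{-1}M_{sc}.\tag{3}
$$
The regularity condition in their theorem is the following.

**Assumption 6.1 (Driving-term stability).** $\|b(\Sigma^{\rm mix},\mu)\|_{A^{-1}}\le\|b(\Sigma,\mu)\|_{A^{-1}}$.

### 6.2 Main Result

**Theorem 6.2 (Tie training).** *Suppose Assumption 6.1 holds.*

**(i) Spurious shrinkage.** *We have $\|v\|_{\Sigma^{\rm mix}_{ss}}\le\sqrt\alpha\,\|u\|_A$. In particular, $\|v\|_{\Sigma^{\rm mix}_{ss}}\le\|u\|_A$, with strict inequality exactly when $u\neq0$.*

**(ii) Shift reduction.** *Every shift $w=\mu^{(Q)}_s-\mu_s$ satisfies $|v^\top w|\le\|u\|_A\|w\|_{A^{-1}}$. If $d_s=1$, then $|vw|\le|uw|$.*

**(iii) Finite-sample bound.** *If Assumptions 5.1 and 5.2 hold for $D=P_{\rm mix}$, then the estimator trained on $P_{\rm mix}$ satisfies (2), centered at the mixed optimizer, with probability at least $1-\delta$.*

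*Proof.* Put $m=Mx$ in (3). The expression in parentheses becomes $Sx_c$, so
$$
b(M,Mx)=(Mx)_s-M_{sc}x_c=M_{ss}x_s.
$$
By (1), Assumption 6.1 therefore says exactly that
$$
\|(A+R)v\|_{A^{-1}}\le\|u\|_A.\tag{4}
$$
Expanding the square gives
$$
\|v\|_A^2+2\|v\|_R^2+\|Rv\|_{A^{-1}}^2\le\|u\|_A^2,
$$
where every term is nonnegative. Hence
$$
\|v\|^2_{\Sigma^{\rm mix}_{ss}}=\alpha\big(\|v\|_A^2+\|v\|_R^2\big)\le\alpha\|u\|_A^2,
$$
which proves (i) because $\alpha<1$. Likewise,
$$
|v^\top w|\le\|v\|_A\|w\|_{A^{-1}}\le\|u\|_A\|w\|_{A^{-1}},
$$
and the right side equals $|uw|$ when $d_s=1$. This proves (ii). Part (iii) is Theorem 5.3, proved above, with $D=P_{\rm mix}$. ∎

**Interpretation.** When causal means are stable, $\frac\beta2v^\top w$ is the first-order difference between $J_Q$ and $J_P$ at $\theta^\star_{\rm mix}$, so part (ii) controls that difference. Inequality (4) also shows that the stability condition is itself a strong form of shrinkage. It is therefore useful to know when the condition can be verified.

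### 6.3 When Stability Is Automatic

**Proposition 6.3 (Proportional ties).** *If $R=\rho A$ for some $\rho\ge0$, then $(1+\rho)\|v\|_A\le\|u\|_A$ and Assumption 6.1 holds. This covers every instance with $d_s=1$. If $A=\lambda_0I$ and $T=\tau^2I$, it gives*
$$
\|v\|_2\le\frac{\alpha\lambda_0}{\alpha\lambda_0+(1-\alpha)\tau^2}\,\|u\|_2 .
$$

*Proof.* By (1), the vector $e=\theta^\star-\theta^\star_{\rm mix}$ satisfies $\Sigma e=(0,\rho Av)$. If $\rho=0$, then $u=v$. Otherwise,
$$
0\le\|e-(0,\rho v)\|_\Sigma^2=\rho(u-v)^\top Av-\rho^2\|v\|_A^2,
$$
so $(1+\rho)\|v\|_A^2\le u^\top Av\le\|u\|_A\|v\|_A$. This gives the first claim, which is (4). For the last, take $\rho=(1-\alpha)\tau^2/(\alpha\lambda_0)$. ∎

The isotropic bound is Corollary 6.3 of Moya et al. (2026a). Their proofs of that corollary and of the scalar case both assume stability.

## 7. Discussion

**On stability.** Assumption 6.1 cannot be omitted once $d_s=2$. Appendix B.1 gives an instance with arbitrarily small margins in which the original inequalities (i) and (ii) both fail.

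**On concentration.** Replacing $(\beta,B,\lambda)$ by $(t\beta,B/t,t^2\lambda)$ leaves $\|\hat\theta-\theta_0\|_H$ unchanged, but multiplies the first term of $\Gamma_n$ by $t$. The factor $\beta$ in that term is thus misplaced, and Appendix B.2 shows that (2) can fail without Assumption 5.2. Appendix A proves concentration with this factor deleted, for bounded features and $\beta B\le1/4$.

**On scope.** Parts (i) and (ii), like the original results, concern the linearized equilibria. Part (ii) compares worst-case shifts when $d_s>1$, and does not promise improvement under every individual shift.

## 8. Conclusion

The population claims of the tie-training theorem follow from the identity $b(M,Mx)=M_{ss}x_s$ and one expanded square. Its finite-sample claim takes one Taylor step. A second square removes the stability hypothesis whenever the second moment of the ties is proportional to the spurious second moment of the training data.

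## Appendix A. Removing the Concentration Assumption

This appendix proves a corrected form of the estimate that the original paper assumes.

**Proposition A.1 (Estimator concentration).** *Suppose $\|X\|_2\le1$ almost surely under $D$, $\beta B\le1/4$, and $\theta_0$ maximizes the exact objective $J_D$ over $\Theta_B$. Put $L=\log(1/\delta)$. With probability at least $1-\delta$,*
$$
\|\hat\theta-\theta_0\|_H^2\le\frac{8(d+L)}{n}+\lambda B^2 .
$$

Under these conditions, Assumption 5.2 holds whenever $\beta\ge1$. For every $\beta$, the proof of Theorem 5.3 then gives (2) without Assumption 5.2, with $\Gamma_n$ replaced by $2\sqrt{2(d+L)/n}+B\sqrt\lambda$.

*Proof.* Write $\mathbb E_n$ for the sample average, and set
$$
W=\beta X,\quad M=\mathbb EWW^\top,\quad \ell=-\log\sigma,\quad a=\ell'(\theta_0^\top W),\quad\gamma=0.24.
$$
On $[-\frac14,\frac14]$ we have $|\ell'|\le\frac9{16}$ and $\gamma\le\ell''\le\frac14$.

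**Step 1 (Quadratic minorant).** For $h\in\Theta_B-\theta_0$, put $y=h^\top W$ and $g_h=ay+\gamma y^2$. Then $|y|\le\frac12$. By the mean value theorem, $a+\gamma y$ lies between $a$ and $\ell'(\theta_0^\top W+y)$, and
$$
g_h\le y\,\ell'(\theta_0^\top W+y),\qquad g_h^2\le y^2/3,\qquad|a+2\gamma y|\le0.7 .
$$
Optimality of $\theta_0$ gives $\mathbb E[ay]\ge0$, so $\mathbb Eg_h\ge\gamma\|h\|_M^2$.

**Step 2 (Gaussian smoothing).** Let $C=\big(0.03\,nM+I/(8B^2)\big)^{-1}$ and $s=W^\top CW$. Then $s\le8\beta^2B^2\le\frac12$ and $\mathbb Es=\operatorname{tr}(CM)\le d/(0.03\,n)$. For $\zeta\in\mathbb R^d$, define
$$
f_\zeta=a\,\zeta^\top W+\gamma\big((\zeta^\top W)^2-s\big)\ \ge\ -\frac{a^2}{4\gamma}-\gamma s\ \ge\ -1 .
$$
Under $\nu_h=N(h,C)$, the variable $\zeta^\top W$ has law $N(y,s)$. Therefore
$$
\int f_\zeta\,d\nu_h=g_h,\qquad\int f_\zeta^2\,d\nu_h=g_h^2+(a+2\gamma y)^2s+2\gamma^2s^2\le\frac{y^2}3+0.6\,s .
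$$

**Step 3 (Uniform lower bound).** Since $e^t\le1+t+0.6t^2$ for $t\le\frac14$, independence shows that
$$
Z_\zeta=\frac n4\big(\mathbb Ef_\zeta-0.15\,\mathbb Ef_\zeta^2-\mathbb E_nf_\zeta\big)
$$
satisfies $\mathbb Ee^{Z_\zeta}\le1$. By Tonelli's theorem and Markov's inequality, $\int e^{Z_\zeta}d\nu_0\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, simultaneously for all $h\in\Theta_B-\theta_0$,
$$
\int Z_\zeta\,d\nu_h\le L+\int\log\frac{d\nu_h}{d\nu_0}\,d\nu_h=L+\tfrac12\|h\|^2_{C^{-1}}\le L+0.015\,n\|h\|_M^2+\tfrac14 .
$$
Inserting Steps 1 and 2 yields
$$
\mathbb E_ng_h\ge(0.24-0.05-0.06)\|h\|_M^2-\frac{3d+1+4L}{n}\ge\frac18\|h\|_M^2-\frac{4(d+L)}n .
$$

**Step 4 (Empirical optimality).** Take $h=\hat\theta-\theta_0$. First-order optimality of $\hat\theta$ and the identity $2\hat\theta^\top h=\|\hat\theta\|_2^2+\|h\|_2^2-\|\theta_0\|_2^2$ give
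$$
0\ge\mathbb E_n\big[y\,\ell'(\hat\theta^\top W)\big]+\lambda\hat\theta^\top h\ge\frac18\|h\|_M^2-\frac{4(d+L)}n+\frac\lambda2\big(\|h\|_2^2-B^2\big).
$$
The claim follows from $H\preceq M/4+\lambda I$. ∎

## Appendix B. Counterexamples

### B.1 Without Driving-Term Stability

Take $d_c=1$, $d_s=2$, $\alpha=3/4$, and ties $\pm(0,1,0)$, so that $T=\operatorname{diag}(1,0)$. Let
$$
\Sigma=\frac19\begin{pmatrix}3&2&2\\2&3&0\\2&0&3\end{pmatrix},\qquad\mu=\beta\varepsilon\,(0,1,-1).
$$
The eigenvalues $p_j$ of $\Sigma$ are positive and sum to one. Let $q_j$ be corresponding orthonormal eigenvectors. For small $\varepsilon>0$, placing mass $(p_j\pm q_j^\top\mu)/2$ at $\pm q_j$ realizes these moments with unit-norm features.

Substitution in (1) verifies that
$$
\theta^\star=\varepsilon(0,6,-6),\qquad\theta^\star_{\rm mix}=\varepsilon(6,1,-10).
$$
Here $A=I/3$ and $\Sigma^{\rm mix}_{ss}=\operatorname{diag}(\frac12,\frac14)$. Thus
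$$
\|v\|^2_{\Sigma^{\rm mix}_{ss}}=25.5\,\varepsilon^2>24\,\varepsilon^2=\|u\|_A^2,
$$
and part (i) fails even without the factor $\sqrt\alpha$. Since $\|v\|_A^2=101\varepsilon^2/3>\|u\|_A^2$, part (ii) fails when $w$ is any nonzero multiple of $Av$.

### B.2 Without the Concentration Assumption

Take $d_c=d_s=1$ and $\alpha=1/2$. Let $P$ be uniform on $\{\pm e_1,\pm e_2\}$, let the ties be $\pm e_2$, and let $Q$ be the point mass at $e_2$. Set $\beta=0.1$, $B=1$, $\delta=0.05$, and $\lambda=n^{-2}$.

For $D=P_{\rm mix}$, the exact and linearized optimizers are both zero. Features are bounded, margins are at most $0.1$, and Assumption 6.1 holds. We have $H=\frac{\beta^2}{16}\operatorname{diag}(1,3)+\lambda I$, so both versions of geometry transfer hold with $\kappa=16/(3\beta^2)$. Moreover $G\to2/\sqrt3$, and hence
$$
\sqrt n\,\big(G\Gamma_n+\tfrac\kappa2\Gamma_n^2\big)\to\frac2{\sqrt3}\cdot0.2\sqrt{2(2+\log20)}<\frac2{\sqrt3}\cdot0.64 .
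$$

Without the ball constraint, the empirical objective separates by coordinate. If $N_\pm$ counts the samples equal to $\pm e_2$, the optimal $z=\beta\theta_s$ solves
$$
N_+-N_-=(N_++N_-)\tanh(z/2)+2n\lambda z/\beta^2 .
$$
Thus $|\tanh(z/2)|\le|N_+-N_-|/(N_++N_-)\to0$ in probability. The same argument applies to the causal coordinate, so the constraint is inactive with probability tending to one.

Since $(N_++N_-)/n\to3/4$ and $(N_+-N_-)/\sqrt n\Rightarrow N(0,3/4)$, we obtain $\sqrt n\,z/2\Rightarrow N(0,4/3)$. By concavity, $J_Q(0)-J_Q(\hat\theta)\ge-\beta\hat\theta_s/2$. Therefore
$$
\liminf_{n\to\infty}\Pr\big[\text{(2) fails}\big]\ge\Pr\big[N(0,1)>0.64\big]>\tfrac14>\delta .
$$
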